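\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbf{R}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exponential Dependence on Dimension\\ in the Last-Iterate Error of AProx}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The aggregate proximal method (AProx) of Jin et al.\ trains quantized models with a convex, piecewise-affine regularizer. For convex $G$-Lipschitz objectives and initial distance $R$ to a minimizer, its last iterate has error $O(GR\ln T/\sqrt T)$. We study how far this bound can be improved in dimension $d$ when subgradients are exact. With step size $R/(G\sqrt T)$, the worst-case error of a run that ends at a fully quantized point is
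\[
\Theta\bigl(\min\{2^d,\ln T\}\cdot GR/\sqrt T\bigr).
\]
This holds for $d\ge6$, large $T$, uniform grids of at most $2^d$ bits, $R$ at most the diameter of the domain, and regularizers with Lipschitz constant at most $G/4$. If $k$ weights end unquantized, our upper bound grows by a factor of at most $k+1$. The lower bound holds on every grid, and also for step sizes $R/(2G\sqrt t)$. For the projected subgradient method the corresponding factor is known to be $\min\{d,\ln T\}$, so keeping latent weights makes the dependence on dimension exponentially worse. The hard instances are built from the $\alpha$-sequences of Felsner and Trotter.
\end{abstract}

\section{Introduction}

Most methods for quantization-aware training keep two copies of the model. A full-precision latent vector accumulates gradients, and a quantized image of it is used to compute them. BinaryConnect~\cite{courbariaux} obtains the image by rounding, and ProxConnect~\cite{dockhorn} by a general proximal map. Jin et al.~\cite{parq} use the proximal map of a \emph{convex}, piecewise-affine regularizer (PAR), and call the resulting method AProx. Since averaging destroys quantization, they analyze its last iterate.

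Their bound exceeds the optimal rate $GR/\sqrt T$ by a factor $\ln T$. For the projected subgradient method the same factor is necessary in high dimension~\cite{harvey,zamani}. Koren and Segal~\cite{koren} asked what happens in low dimension. After a lower bound of order $\ln d$ by Liu and Lu~\cite{liulu}, Beretta et al.~\cite{bccp-det} showed that the factor is $\min\{d,\ln T\}$ for exact subgradients and a constant step size.

In this paper, we show that the factor for a quantized last iterate of AProx is $\min\{2^d,\ln T\}$, under the conditions of Corollary~\ref{cor:rate}. The cause is the latent vector.

\subsection{Latent weights}
\label{sec:latent}

Consider the 1-bit PAR, which is the indicator function of the cube $[-q,q]^d$, and let $\Pi$ be the projection onto this cube. The projected subgradient method and AProx are, respectively,
\[
w^{t+1}=\Pi(w^t-\eta_tg^t)
\qquad\text{and}\qquad
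u^{t+1}=u^t-\eta_tg^t,\quad w^{t+1}=\Pi(u^{t+1}).
\]
The second method is also known as lazy projection~\cite{zinkevich}, a form of dual averaging~\cite{nesterov,xiao}.

The two methods differ once a weight reaches the value $q$. AProx then stores any further outward gradient in the excess $u_c^t-q$, which we call the \emph{charge} of coordinate $c$. A charged weight stays quantized while its gradient pulls it inward, until the charge is used up. This keeps the iterates quantized, but it also lets the method ignore a direction that leads back to better points.

We exploit this by passing the charge from one set of coordinates to another. The loss rises by a fixed amount every two transfers, and the number of transfers can be a constant fraction of the number of subsets of $\{1,\dots,d\}$.

\subsection{Outline and contributions}

In Section~\ref{sec:setting}, we recall PAR and AProx and describe the method near a vertex of its domain. In Section~\ref{sec:bounds}, we state the lower and upper bounds. In Section~\ref{sec:instance}, we explain the hard instance. The proofs are in Appendix~\ref{app}.

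The closest earlier work is that of Beretta et al.~\cite{bccp-det}, and we borrow from it in both directions. Our upper bound uses their idea of selecting the last visits to successive objective levels and showing that these form obtuse angles at the last iterate. Like their lower bound, ours uses stages of geometrically decreasing length and a spare coordinate for waiting. Their construction spends two new dimensions on every stage, whereas ours reuses the same coordinates exponentially often. Our contributions are as follows.
\begin{itemize}\itemsep0pt
\item For every PAR with Lipschitz constant at most $G/4$, every $d\ge6$ and all large $T$, we construct a convex loss on which AProx ends at a fully quantized point with error $\Omega(\min\{2^d,\ln T\}GR/\sqrt T)$. The gradients are exact. The step size can be $R/(G\sqrt T)$, or $R/(2G\sqrt t)$ as in~\cite{parq}.
\item It follows that the logarithm in~\cite{parq} is necessary without noise once $d\ge\max\{6,\log_2\ln T\}$. With a constant step size, the projected method needs dimension of order $\ln T$ to lose a full logarithm, even under bounded noise~\cite{bccp-det,bccp-stoch}. (Noise combined with step sizes proportional to $1/\sqrt t$ produces a logarithm already on the real line~\cite{bcc}.)
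\item For exact subgradients and a constant step size, we prove an upper bound with the same exponential growth. On uniform grids of at most $2^d$ bits, it matches the lower bound up to an absolute constant when the last iterate is fully quantized, and up to a factor $O(d)$ otherwise.
\end{itemize}

\section{PAR and the AProx algorithm}
\label{sec:setting}

Let $\cQ\subset[-q,q]$ be a finite set of quantization values containing $\pm q$, and let $\Delta$ be the smallest distance between two of them. A PAR is a function $\Psi(w)=\sum_{c=1}^d\psi(w_c)$, where $\psi$ is convex, is affine on each closed interval between consecutive points of $\cQ$, and equals $+\infty$ outside $[-q,q]$. We absorb the regularization strength into $\Psi$. Its Lipschitz constant on $\cW=[-q,q]^d$, denoted by $G_\Psi$, is $\sqrt d$ times the largest absolute slope of $\psi$. The 1-bit PAR has $G_\Psi=0$. A weight is \emph{quantized} if it belongs to $\cQ$.

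The objective is $F=f+\Psi$, with minimum value $F^\star$. Starting from $u^1=w^1\in\cW$, AProx iterates
\begin{equation}\label{eq:aprox}
u^{t+1}=u^t-\eta_tg^t,\qquad
w^{t+1}=\prox_{\gamma_t\Psi}(u^{t+1}),\qquad
\gamma_t=\textstyle\sum_{s=1}^t\eta_s,
\end{equation}
where $\prox_{\gamma\Psi}(u)$ minimizes $\frac12\|w-u\|^2+\gamma\Psi(w)$ over $w$. Norms without a subscript are Euclidean.

\begin{assumption}\label{as}
Let $G,\eta>0$, and let $1\le n<T$ be integers.
\begin{enumerate}[label=(\alph*),nosep]
\item The loss $f:\R^d\to\R$ is convex and $G_f$-Lipschitz with $G_f+G_\Psi\le G$, and $g^t\in\partial f(w^t)$.
\item The step sizes are positive, and $\eta_t\in[\eta/2,\eta]$ for $T-n\le t<T$.
\end{enumerate}
\end{assumption}

The convention for $G$ is the one used in the proofs of~\cite{parq}. Part~(b) covers constant step sizes, and also step sizes proportional to $1/\sqrt t$ with $n=\lfloor3T/4\rfloor$.

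\subsection{AProx near a vertex}
\label{sec:vertex}

All PARs behave alike near the vertex $q\one=(q,\dots,q)$. Let $a$ be the slope of $\psi$ on $[q-\Delta,q]$. By convexity, $\psi(z)-az$ attains its minimum at every point of that interval. Hence
\[
\prox_{\gamma\psi}(u)=\min\{q,\,u-\gamma a\}\qquad\text{whenever } u-\gamma a\ge q-\Delta .
\]
For a differentiable convex function $h$, take
\begin{equation}\label{eq:loss}
f(w)=h(q\one-w)-a\ip{\one}{w}.
\end{equation}
Put $v^t=q\one-w^t$ and $\xi^t=q\one-u^t+\gamma_{t-1}a\one$, with $\gamma_0=0$. As long as no entry of $\xi^t$ exceeds $\Delta$, AProx becomes
\begin{equation}\label{eq:lazy}
\xi^{t+1}=\xi^t-\eta_t\nabla h(v^t),\qquad v^t=\max\{\xi^t,0\},
\end{equation}
where the maximum is taken entrywise. The charge of a coordinate is now the negative part of $\xi_c^t$.

On $[q-\Delta,q]^d$, the functions $F(w)$ and $h(q\one-w)$ differ by a constant. Moreover, if $v^\star\in[0,\Delta]^d$ minimizes $h$, then $q\one-v^\star$ minimizes $F$.

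\section{Last-iterate bounds}
\label{sec:bounds}

Our main result shows how far the objective can rise during the last $n$ steps.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge6$, $n\ge2^{32}$ and $R>0$. Fix any PAR, any $G\ge4G_\Psi$, and any step sizes that satisfy Assumption~\ref{as}(b) with $\eta G\le\Delta n^{-1/4}$. Then there are a $C^\infty$ loss satisfying Assumption~\ref{as}(a) and an initial point within distance $R$ of a minimizer of $F$ for which $w^T=q\one$ and
\[
F(w^T)-F(w^{T-n})\;\ge\;\frac{\eta G^2}{648}\,\min\Bigl\{2^{d-6},\ \frac{\log_2n}{96}\Bigr\}.
\]
\end{theorem}

The loss depends on $T$ and on the step sizes. It is differentiable, so the result does not rely on an adversarial choice among subgradients. We make no claim about the Lipschitz constant of its gradient.

The next theorem shows that the base $2$ is the right one.

\begin{theorem}[Upper bound]\label{thm:upper}
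Under Assumption~\ref{as}, let $k$ be the number of unquantized coordinates of $w^T$. Then
\[
F(w^T)-\min_{T-n\le t\le T}F(w^t)\;\le\;3\eta G^2\min\bigl\{(k+1)2^d+J,\ 1+\log_4(2n)\bigr\},
\]
where $J=\lceil\log_2(1+2\eta G\sqrt n/\Delta)\rceil$.
\end{theorem}

For $\eta=R/(G\sqrt T)$ we have $J\le\lceil\log_2(1+2R/\Delta)\rceil$, which does not grow with $T$. The two theorems then give the following rates.

\begin{corollary}\label{cor:rate}
There are absolute constants $c_1,C_1>0$ with the following properties. Consider runs of AProx that satisfy Assumption~\ref{as}(a) and start within distance $R>0$ of a minimizer.
\begin{enumerate}[label=(\alph*)]
\item Let $d\ge6$, $G\ge4G_\Psi$ and $T\ge\max\{2^{33},(R/\Delta)^4\}$. For each of the schedules $\eta_t=R/(G\sqrt T)$ and $\eta_t=R/(2G\sqrt t)$, some run has $w^T\in\cQ^d$ and
\[
F(w^T)-F^\star\ge c_1\min\{2^d,\ln T\}\,\frac{GR}{\sqrt T}.
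\]
\item Let $\cQ$ be a uniform grid of $2^b$ values with $b\le2^d$, and let $R\le2q\sqrt d$ and $T\ge2$. For $\eta_t=R/(G\sqrt T)$, every run whose last iterate has $k$ unquantized coordinates satisfies
\[
F(w^T)-F^\star\le C_1\min\{(k+1)2^d,\ln T\}\,\frac{GR}{\sqrt T}.
\]
\end{enumerate}
\end{corollary}

For $\eta_t=R/(2G\sqrt t)$, Theorem~3.2 of~\cite{parq} bounds the error by $GR(2+1.5\ln T)/\sqrt T$. Part~(a) attains this bound up to a constant when $2^d\ge\ln T$.

\subsection{AProx versus the projected method}

Take the 1-bit PAR and $\eta=R/(G\sqrt T)$. By Theorem~3 of~\cite{bccp-det}, the last iterate of the projected subgradient method has error at most
\[
\Bigl(d+\frac12\Bigr)\eta G^2+\frac{R^2}{2\eta T}=(d+1)\frac{GR}{\sqrt T}
\]
on every convex $G$-Lipschitz loss. On the instance of Corollary~\ref{cor:rate}(a) with $\ln T\ge2^d$, the error of AProx is therefore larger by a factor of at least $c_12^d/(d+1)$. The two runs have the same loss, initial point and step size.

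\section{A hard instance from $\alpha$-sequences}
\label{sec:instance}

We work with iteration~\eqref{eq:lazy}, where a coordinate is \emph{at the wall} if it equals zero.

Suppose the loss has risen far above its value at an earlier iterate. By convexity, the negative gradient has a large inner product with the direction back to that iterate. We place this part of the gradient on charged coordinates, where it causes no movement. This requires a currently charged coordinate that was off the wall at the earlier time.

Let $S_0,S_1,\dots$ be the successive sets of charged coordinates. While the charge passes from $S_{i-1}$ to $S_i$, both sets are at the wall. So no later set may be contained in $S_{i-1}\cup S_i$. The same condition arises in coloring the diagrams of interval orders, where the following result was proved.

\begin{lemma}[Felsner and Trotter~\cite{ft}]\label{lem:ft}
For every $r\ge3$ there are subsets $A_1,\dots,A_M$ of $\{1,\dots,r\}$, with $M\ge2^{r-2}$, such that $A_j\not\subseteq A_{i-1}\cup A_i$ whenever $1<i<j\le M$.
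\end{lemma}

Such a sequence is called an \emph{$\alpha$-sequence}. It prevents the iterates from falling back, and one more coordinate $x$ makes them climb. In odd stages the loss contains the term $|x|$, and $x$ leaves $0$ to oscillate between $\pm1$, which gains $1$. In even stages the term is $|x|/2$, and $x$ returns to $0$, which loses only $1/2$. Moving the other coordinates loses at most $1/8$ per stage.

Two further choices keep the run short enough to reach the full factor $\ln T$. First, the distance to the wall is halved in each stage, so that old iterates are far away and a small gradient suffices to point back to them. Second, a counting argument shows that a long $\alpha$-sequence adds only a bounded number of coordinates per stage on average. As a result, $N$ stages take $2^{O(N)}$ steps.

\begin{proposition}\label{prop:orthant}
Let $m\ge4$, $N=2^{m-3}-1$, $d\ge m+2$, $T>2^{32N}$ and $R_0>0$. Suppose the step sizes are positive and $\eta_t\in[1,2]$ for $T-2^{32N}\le t<T$. Then there are a convex, $3$-Lipschitz, $C^\infty$ function $h$ on $\R^d$ and a point $\xi^1\ge0$ such that iteration~\eqref{eq:lazy} satisfies:
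\begin{enumerate}[label=(\roman*),nosep]
\item $v^t\in[0,8^N]^d$ for all $t\le T$, and $v^T=0$;
\item $h$ has a global minimizer in $[0,8^N]^d$ within distance $R_0$ of $v^1$;
\item $h(v^T)-h(v^t)\ge N/9$ for all $t\le T-2^{32N}$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

Under the conditions of Corollary~\ref{cor:rate}, a fully quantized last iterate of constant-step AProx has worst-case error of order $\min\{2^d,\ln T\}GR/\sqrt T$. The logarithm in the analysis of Jin et al.\ is thus unavoidable from dimension about $\log_2\ln T$ onward, even with exact gradients.

Two questions remain open. We do not know whether the factor $k+1$ is needed for partly unquantized iterates. For step sizes $R/(2G\sqrt t)$, our upper bound compares the last iterate only with the best recent one, so it does not determine the error relative to $F^\star$ in low dimension. Our constants are not optimized, and the results do not cover the PARQ heuristic, which also adapts the grid and the slope of its quantization map.

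\appendix

\section{Analysis of the last iterate}
\label{app}

\subsection{Proof of Proposition~\ref{prop:orthant}}

We may take $d=m+2$, since further coordinates can stay at zero with $h$ independent of them. Write $v=(1+x,y,z)$ with $x,z\in\R$ and $y\in\R^m$. We first prescribe gradients for $(x,y)$ and show that they are consistent with convexity. We then use $z$ to make the convexity inequalities strict.

\paragraph{The sets.}
Apply Lemma~\ref{lem:ft} with $r=m-1$, which gives at least $N+1$ sets. Define
\[
S_0=\emptyset,\qquad S_j=A_{j+2}\quad(1\le j<N),\qquad S_N=\{1,\dots,m\}.
\]
Let $U_0=\emptyset$ and $U_j=S_{j-1}\cup S_j$. Then
\begin{equation}\label{eq:alpha}
S_j\not\subseteq U_i\qquad\text{for }0\le i<j\le N.
\end{equation}
For $j<N$ this follows from $U_i\subseteq A_{i+1}\cup A_{i+2}$, and for $j=N$ from $m\notin U_i$.

Let $\nu_j=|S_j\setminus S_{j-1}|$. The family $\{X:S_{j-1}\subseteq X\subseteq U_j\}$ has $2^{\nu_j}$ members. By~\eqref{eq:alpha}, the families with indices $i$ and $j\ge i+2$ are disjoint. Each subset of $\{1,\dots,m\}$ therefore lies in at most two families, and
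\begin{equation}\label{eq:added}
\sum_{j=1}^N\nu_j\le\frac12\sum_{j=1}^N2^{\nu_j}\le2^m\le16N.
\end{equation}

\paragraph{The stages.}
For $0\le j\le N$, let $Y_j=m2^{N-j}$, and let $p_j\in\R^m$ equal $0$ on $U_j$ and $Y_j$ elsewhere. In particular $p_N=0$. Put $\delta_j=p_{j-1}-p_j$. Its entries lie in $\{0,\pm Y_j,2Y_j\}$, and $\delta_j\ne0$ by~\eqref{eq:alpha}.

Stage $j\in\{1,\dots,N\}$ has $n_j$ steps, where
\[
n_N=64m^3,\qquad n_j=2^{9+\nu_j}n_{j+1}\quad(j<N).
\]
By~\eqref{eq:added} and $m\le4^N$,
\[
\sum_jn_j\le2n_1\le128m^3\,2^{9(N-1)+16N}\le2^{32N}.
\]
We place the stages consecutively so that the last one ends at $v^T$. All their step sizes then lie in $[1,2]$. Before stage~$1$, the point $(x,y)$ rests at $(0,p_0)$ with zero gradient.

The first $8\|\delta_j\|^2$ steps of stage $j$ are \emph{travel steps}, and the others are \emph{charging steps}. The number of travel steps is a positive integer, at most $32mY_j^2\le n_j/2$. Let $\tau_j'$ and $\tau_j''$ be the sums of the step sizes over these two parts, and let $\tau_j=\tau_j'+\tau_j''$. Then
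\[
\varepsilon_j:=\|\delta_j\|^2/\tau_j'\in[1/16,\,1/8],\qquad \tau_j''\ge n_j/2,\qquad\tau_j\le2n_j.
\]

\paragraph{The gradients in $y$.}
The charge needed after stage $j$ is the vector $K_j\in\R^m$ with entries
\[
K_{j,c}=\sum_{i=j+1}^N\frac{\tau_i}{Y_i}\,\mathbb I\{c\in S_j\cap\dots\cap S_{i-1}\}.
\]
It vanishes outside $S_j$, and $K_0=K_N=0$. For $c\in S_{j-1}$ we have $K_{j-1,c}=\tau_j/Y_j+K_{j,c}$. Since $n_i/Y_i$ at least halves from one stage to the next, $K_{j,c}\le8n_{j+1}/Y_j$ for $j<N$.

Let $e_j'=\delta_j/\tau_j'$. Let $e_j''$ equal $K_{j,c}/\tau_j''$ for $c\in S_j\setminus S_{j-1}$ and zero elsewhere. Both vectors vanish on $S_{j-1}$, because $S_{j-1}\subseteq U_{j-1}\cap U_j$. In stage $j$ we prescribe the $y$-gradient
\[
e-\one_{S_{j-1}}/Y_j,\qquad
e=\begin{cases}e_j'&\text{at travel steps},\\ e_j''&\text{at charging steps},\end{cases}
\]
where $\one_S$ is the indicator vector of $S$.

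By induction, the $y$-part of $\xi$ equals $p_j-K_j$ after stage $j$. Indeed, during this stage an entry $c\in S_{j-1}$ rises from $-K_{j-1,c}$ to $-K_{j,c}\le0$, so $y_c$ stays at zero. The other entries move linearly from $p_{j-1}$ to $p_j$ during travel. During charging, those in $S_j\setminus S_{j-1}$ fall from $0$ to $-K_{j,c}$ and the rest do not move. Thus $y$ traverses the segment $[p_{j-1},p_j]$ and then stays at $p_j$.

We have $\|\delta_j\|_1\le\|\delta_j\|^2/Y_j$ and $e_N''=0$. For $j<N$ we have $\|e_j''\|_1\le16\nu_jn_{j+1}/(n_jY_j)$. Together with $\|\delta_j\|_\infty\le2Y_j$, these bounds give
\begin{equation}\label{eq:drive}
\|e_j'\|_1\le\frac1{8Y_j},\qquad
\|e_j''\|_1\le\frac1{32Y_j},\qquad
\ip{e_j''}{\delta_j}\le\frac1{16}\le\varepsilon_j=\ip{e_j'}{\delta_j}.
\end{equation}

\paragraph{The gradients in $x$.}
For odd $j$, let $\rho_j=1$ and $\beta_j=1$. For even $j$, let $\rho_j=0$ and $\beta_j=1/2$. In an odd stage, the first step takes $x$ from $0$ to $\pm1$, and every later step changes its sign. In an even stage, the first step takes $x$ to $0$, where it stays. Since $N$ is odd, we can choose the signs so that $x_T=-1$. The coordinate $1+x$ is never negative, so the gradient $(x_t-x_{t+1})/\eta_t$ produces this motion.

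At every step of stage $j$,
\begin{equation}\label{eq:xsub}
\beta_j|x|\ge\beta_j|x_t|+\frac{x_t-x_{t+1}}{\eta_t}\,(x-x_t)\qquad\text{for all }x\in[-1,1].
\end{equation}
To check this, use $\eta_t\in[1,2]$. If $x_t=0$, the gradient has magnitude at most $\beta_j$. If $|x_t|=1$, it has the sign of $x_t$ and magnitude at least $\beta_j$.

\paragraph{A convex function with these gradients.}
Define affine functions on $[0,1]$ by
\[
\phi_0(r)=r/2,\qquad\phi_j(r)=\phi_{j-1}(r)+\tfrac12\bigl(1-|r-\rho_j|\bigr)-\varepsilon_j .
\]
The slope of $\phi_j$ is $\beta_j$. Let $V_j=\phi_j(\rho_j)$. For $j<i$, at least half of the indices $j+1,\dots,i$ have the parity of $i$. Hence
\begin{equation}\label{eq:gain}
V_i-\phi_j(\rho_i)\ge\frac{i-j}4-\frac{i-j}8=\frac{i-j}8 .
\end{equation}
In particular $V_i\ge i/8$. For $1\le j\le N$, $e\in\{e_j',e_j''\}$ and $|x|\le1$, let
\[
H_{j,e}(x,y)=\phi_j(|x|)+\ip e{y-p_j}-\frac1{Y_j}\sum_{c\in S_{j-1}}y_c .
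\]
Let $H$ be the maximum of these functions and the zero function. By~\eqref{eq:drive},
\begin{equation}\label{eq:junction}
H_{j,e}(\pm\rho_{j-1},p_{j-1})=V_{j-1}-\varepsilon_j+\ip e{\delta_j}\le V_{j-1},
\qquad\text{with equality for }e=e_j'.
\end{equation}

\begin{lemma}\label{lem:active}
We have $H(0,p_0)=0$. If $1\le i\le N$, $|x|=\rho_i$ and $y=p_i+\lambda\delta_i$ with $\lambda\in[0,1]$, then
\[
H(x,y)=H_{i,e_i'}(x,y)=V_i+\lambda\varepsilon_i .
\]
\end{lemma}

\begin{proof}
The second equality holds because $y$ vanishes on $S_{i-1}$. The value is nonnegative, so it remains to compare it with each $H_{j,e}(x,y)$.

\emph{Case $j=i$.} The comparison follows from $\ip{e_i''}{\delta_i}\le\varepsilon_i$.

\emph{Case $j<i$.} Both $y$ and $p_j$ lie in $[0,Y_j]^m$. By~\eqref{eq:drive} and~\eqref{eq:gain},
\[
H_{j,e}(x,y)\le\phi_j(\rho_i)+1/8\le V_i .
\]

\emph{Case $j>i$.} Since $H_{j,e}$ is affine in $y$, it suffices to show $H_{j,e}(x,p_l)\le V_i$ for $l\in\{i-1,i\}$. If $l=j-1$, then $l=i$ and this is~\eqref{eq:junction}. Otherwise $l\le j-2$. By~\eqref{eq:alpha}, some $c\in S_{j-1}$ has $p_{l,c}=Y_l=2^{j-l}Y_j$. Also $\|p_l-p_j\|_\infty\le Y_l$, and
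\[
\phi_j(\rho_i)\le V_i+\frac{j-i}2\le V_i+\frac{2^{j-l}}4 .
\]
Therefore $H_{j,e}(x,p_l)\le V_i+2^{j-l}(\frac14+\frac18-1)\le V_i$.

The last case, applied with $i=l=0$, also gives $H(0,p_0)=0$.
\end{proof}

Let $P_t=(x_t,y_t)$, and let $\sigma_t$ be the gradient prescribed at time $t$. At a travel step of stage $j$, the function $H_{j,e_j'}$ attains the maximum at $P_t$. This follows from Lemma~\ref{lem:active}, together with~\eqref{eq:junction} for the first step of the stage. At a charging step, $H_{j,e_j''}$ attains the maximum, because $|x_t|=\rho_j$ and $y_t=p_j$. Before stage~$1$, the zero function attains it. At time $T$, let $\sigma_T$ have $x$-part $-1$ and the $y$-gradient of $H_{N,e_N'}$. Using~\eqref{eq:xsub}, we obtain
\begin{equation}\label{eq:interp}
H(P_s)\ge H(P_t)+\ip{\sigma_t}{P_s-P_t}\qquad\text{for all }1\le s,t\le T.
\end{equation}
Since $Y_j\ge m\ge4$, we also have $\|\sigma_t\|\le2+\frac12+\frac1{32}$.

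\paragraph{Strictness and smoothing.}
Choose $\frac14\ge\zeta_1>\dots>\zeta_T>0$ and set $z_t=\sum_{s=t}^{T-1}\eta_s\zeta_s$. Then $z_{t+1}=z_t-\eta_t\zeta_t$ and $z_T=0$. Let $\chi$ be a function on $[0,z_1]$ with $\chi(0)=0$ whose derivative is continuous, strictly increasing, and equal to $\zeta_t$ at $z_t$. By scaling down the $\zeta_t$, we can ensure that $z_1\le\min\{1,R_0\}$ and $\chi(z_1)\le1/72$.

Put $v^t=(1+x_t,y_t,z_t)$ and $\theta_t=H(P_t)+\chi(z_t)$, and define
\[
\ell_t(v)=\theta_t+\ip{(\sigma_t,\zeta_t)}{v-v^t}.
\]
All $\theta_t$ are positive. By~\eqref{eq:interp} and strict convexity of $\chi$, we have $\ell_t(v^s)<\theta_s$ for $s\ne t$. At the point $v^\star=(1,p_0,0)$, we have $\ell_t(v^\star)\le H(P_1)+\chi(0)=0$ for every $t$.

Choose $0<\theta_0<\min_{t\ge1}\theta_t$. The function $\max\{\theta_0,\ell_1,\dots,\ell_T\}$ is convex and $3$-Lipschitz. It equals $\ell_t$ near $v^t$, and it equals its minimum $\theta_0$ near $v^\star$. Let $h$ be its convolution with a smooth, even probability density of sufficiently small support. Then $h$ is $C^\infty$ and has the same properties.

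In particular $\nabla h(v^t)=(\sigma_t,\zeta_t)$, so iteration~\eqref{eq:lazy} with $\xi^1=v^1$ generates the prescribed points. Part~(i) holds because $Y_0=m2^N\le8^N$, $x_T=-1$, $p_N=0$ and $z_T=0$. Part~(ii) holds because $\|v^1-v^\star\|=z_1$. For $t\le T-2^{32N}$, we have $P_t=(0,p_0)$ and
\[
h(v^T)-h(v^t)=V_N-\chi(z_t)\ge\frac N8-\frac1{72}\ge\frac N9 .
\]
This proves~(iii). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take the largest $m\in\{4,\dots,d-2\}$ for which $N=2^{m-3}-1$ satisfies $2^{32N}\le n$. The value $m=4$ is admissible. If $m=d-2$, then $N\ge2^{d-6}$. Otherwise maximality gives $\log_2n<32(2N+1)\le96N$. In both cases
\[
N\ge\min\{2^{d-6},(\log_2n)/96\}.
\]

Let $L=G/6$ and $\omega=\eta G/12$. Apply Proposition~\ref{prop:orthant} with step sizes $2\eta_t/\eta$ and $R_0=R/\omega$, and call the resulting function $\tilde h$. Define
\[
h(v)=L\omega\,\tilde h(v/\omega),
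\]
and multiply the initial point by $\omega$. Since $\eta_tL/\omega=2\eta_t/\eta$, the iterates of~\eqref{eq:lazy} for $h$ are $\omega$ times those for $\tilde h$. Their entries, and those of the minimizer in part~(ii), are at most $\omega8^N\le\eta Gn^{1/4}\le\Delta$.

Section~\ref{sec:vertex} therefore applies to the loss~\eqref{eq:loss}. This loss is convex and $C^\infty$, with $G_f\le3L+G_\Psi$. Hence $G_f+G_\Psi\le G/2+2G_\Psi\le G$. The run starts within distance $R$ of a minimizer and ends at $q\one$. Finally,
\[
F(w^T)-F(w^{T-n})\ge\frac{L\omega N}9=\frac{\eta G^2N}{648},
\]
which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{A potential function.}
For $z\in\cW$, let
\[
\Phi_t(z)=\tfrac12\|z-u^t\|^2+\gamma_{t-1}\Psi(z),\qquad D_t(z)=\Phi_t(z)-\Phi_t(w^t).
\]
The point $w^t$ minimizes $\Phi_t$ on $\cW$. Expanding the square gives
\begin{equation}\label{eq:split}
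D_t(z)=\tfrac12\|z-w^t\|^2+\sum_{c=1}^dB_{t,c}(z_c),
\end{equation}
where
\[
B_{t,c}(s)=\gamma_{t-1}\bigl(\psi(s)-\psi(w_c^t)\bigr)-(u_c^t-w_c^t)(s-w_c^t).
\]
Each $B_{t,c}$ is nonnegative on $[-q,q]$ by the optimality condition for $w^t$. It vanishes at $w_c^t$ and is affine between consecutive points of $\cQ$. Consequently,
\begin{equation}\label{eq:flat}
\text{if }w_c^t\notin\cQ,\text{ then }B_{t,c}=0\text{ on the closed grid interval containing }w_c^t.
\end{equation}

The following estimates are standard for dual averaging~\cite{nesterov,xiao}. We include the proof because we apply them from arbitrary starting times.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{as}(a), $|F(w^{t+1})-F(w^t)|\le\eta_tG^2$, and for all $z\in\cW$,
\begin{equation}\label{eq:step}
D_{t+1}(z)\le D_t(z)+\eta_t\bigl(F(z)-F(w^t)\bigr)+\tfrac12\eta_t^2G^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $\mu(z)=\ip{g^t}{z-w^t}+\Psi(z)-\Psi(w^t)$ is $G$-Lipschitz on $\cW$, vanishes at $w^t$, and is at most $F(z)-F(w^t)$. Since $\Phi_{t+1}-\Phi_t-\eta_t\mu$ is constant,
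\[
D_{t+1}(z)=D_t(z)+\eta_t\mu(z)-\bigl[D_t(w^{t+1})+\eta_t\mu(w^{t+1})\bigr].
\]
Let $s=\|w^{t+1}-w^t\|$. The bracket is at least $s^2/2-\eta_tGs\ge-\eta_t^2G^2/2$, which gives~\eqref{eq:step}. Taking $z=w^t$ in the identity gives $s^2\le D_{t+1}(w^t)+D_t(w^{t+1})\le\eta_tGs$. Thus $s\le\eta_tG$, and the first claim follows.
\end{proof}

\paragraph{Last visits to objective levels.}
Let $\Lambda=\eta G^2$ and $L_j=\min_{T-n\le t\le T}F(w^t)+3j\Lambda$. Let $M$ be the number of integers $j\ge0$ with $L_j<F(w^T)$. The left-hand side of the theorem is at most $3M\Lambda$, so it suffices to bound $M$. Assume $M\ge1$.

For $0\le j<M$, let $t_j\in[T-n,T)$ be the last time at which $F(w^t)\le L_j$, and put
\[
z^j=w^{t_j},\qquad r_j=\Lambda\sum_{t=t_j}^{T-1}\eta_t>0 .
\]
Lemma~\ref{lem:step} gives $L_j-\Lambda<F(z^j)\le L_j$, so the times $t_j$ are strictly increasing. Also $F(w^t)\ge F(z^j)$ for $t_j\le t\le T$. For such $t$ and $i<j$, it follows that $F(w^t)\ge F(z^i)+2\Lambda$. Summing~\eqref{eq:step} from $t_j$ to $T-1$, and using $D_{t_j}(z^j)=0$, we get
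\begin{equation}\label{eq:two}
\|z^j-w^T\|^2\le2D_T(z^j)\le r_j,\qquad
D_{t_j}(z^i)-D_T(z^i)\ge\tfrac32r_j\quad(i<j).
\end{equation}
Summing from $t_i$ to $t_{i+1}-1$ gives $D_{t_{i+1}}(z^i)\le(r_i-r_{i+1})/2$. Combined with~\eqref{eq:two}, this yields $r_{i+1}\le r_i/4$. Since $r_0\le\Lambda\eta n$ and $r_{M-1}\ge\Lambda\eta/2$, we conclude that
\[
M\le1+\log_4(2n).
\]
We also obtain $\|z^j-w^T\|\le2^{-j}\eta G\sqrt n<\Delta/2$ for $j\ge J$. It remains to show that at most $(k+1)2^d$ indices satisfy $J\le j<M$.

\paragraph{One bit per coordinate.}
For each of these indices, let $E_{j,c}=B_{T,c}-B_{t_j,c}$. This function is convex, since it is $(\gamma_{T-1}-\gamma_{t_j-1})\psi$ plus an affine function.

\begin{lemma}\label{lem:label}
For each coordinate $c$, the indices $J\le j<M$ can be split into two classes such that any $i,j$ in the same class satisfy $E_{j,c}(z_c^i)\ge0$. If $w_c^T\in\cQ$, they also satisfy $(z_c^i-w_c^T)(z_c^j-w_c^T)\ge0$.
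\end{lemma}

\begin{proof}
All the points $z_c^j$ lie in $I=[-q,q]\cap(w_c^T-\Delta/2,\,w_c^T+\Delta/2)$, which contains at most one point of $\cQ$. If it contains none, then $E_{j,c}=0$ on $I$ by~\eqref{eq:flat}, and one class suffices.

Otherwise call this point $\kappa$. For every $j$ we have $B_{t_j,c}(\kappa)=0$, either because $z_c^j=\kappa$ or by~\eqref{eq:flat}. Likewise $B_{T,c}(\kappa)=0$. Hence $E_{j,c}(\kappa)=0$. The two \emph{sides} of $I$ are $I\cap(-\infty,\kappa]$ and $I\cap[\kappa,\infty)$; one of them is a single point if $\kappa=\pm q$. If $z_c^j\ne\kappa$, then~\eqref{eq:flat} shows that
\begin{equation}\label{eq:side}
E_{j,c}=B_{T,c}\ge0\quad\text{on the side containing }z_c^j .
\end{equation}

Suppose $w_c^T=\kappa$. Assign to $j$ a side that contains $z_c^j$ and on which $E_{j,c}\ge0$. If $z_c^j\ne\kappa$, such a side exists by~\eqref{eq:side}. If $z_c^j=\kappa$, it exists because a convex function that vanishes at $\kappa$ cannot take negative values on both sides. Indices with the same side satisfy both conclusions.

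Suppose $w_c^T>\kappa$; the case $w_c^T<\kappa$ is symmetric. Split the indices according to whether $z_c^j>\kappa$ or $z_c^j\le\kappa$. For the first class, use~\eqref{eq:side}. For the second, note that $E_{j,c}(\kappa)=0$ and $E_{j,c}(w_c^T)=-B_{t_j,c}(w_c^T)\le0$. Convexity then gives $E_{j,c}\ge0$ to the left of $\kappa$.
\end{proof}

\paragraph{Counting.}
Applying Lemma~\ref{lem:label} to all coordinates splits the indices into at most $2^d$ groups. For $i<j$ in one group, \eqref{eq:split} and~\eqref{eq:two} give
\begin{align*}
\tfrac32r_j\le D_{t_j}(z^i)-D_T(z^i)
&=\tfrac12\|z^j-w^T\|^2-\ip{z^i-w^T}{z^j-w^T}-\sum_cE_{j,c}(z_c^i)\\
&\le\tfrac12r_j-\sum_{c:\,w_c^T\notin\cQ}(z_c^i-w_c^T)(z_c^j-w_c^T).
\end{align*}
So the vectors $z^j-w^T$ in one group, restricted to the $k$ unquantized coordinates, have pairwise negative inner products. At most $k+1$ vectors in $\R^k$ can have this property~\cite{rankin}. For $k=0$, the display shows directly that a group has at most one member. Hence $M\le J+(k+1)2^d$. \qed

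\subsection{Proof of Corollary~\ref{cor:rate}}

For part~(a), both schedules satisfy Assumption~\ref{as}(b) with $\eta=R/(G\sqrt T)$ and $n=\lfloor3T/4\rfloor\ge2^{32}$. The condition $T\ge(R/\Delta)^4$ gives $\eta G\le\Delta T^{-1/4}\le\Delta n^{-1/4}$. Now apply Theorem~\ref{thm:lower} and use $F(w^{T-n})\ge F^\star$.

For part~(b), let $w^\star$ be a minimizer within distance $R$ of $w^1$, so that $D_1(w^\star)\le R^2/2$. Summing~\eqref{eq:step} over $1\le t\le T$ with $z=w^\star$ gives
\[
\min_{1\le t\le T}F(w^t)-F^\star\le\frac{R^2}{2\eta T}+\frac{\eta G^2}2=\frac{GR}{\sqrt T}.
\]
Add the bound of Theorem~\ref{thm:upper} with $n=T-1$. Since $2q/\Delta=2^b-1$ and $R\le2q\sqrt d$, we have $J\le b+2+\frac12\log_2d\le3\cdot2^d$. This proves the claim. \qed

\end{document}
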